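\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}

\title{Kinks of the Loss in Rectifier Backbones:\\ A Proof by Counting Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the parameters of a rectifier network move along a line, the slope of the loss can
jump at the points where samples change their activation patterns. Gerek proved that, for
starting points outside a set of codimension at least two and for almost every direction,
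the number of samples that switch together is at most the number that can share an
irreducible factor of their pre-activations. That proof rests on the dimension theory of
complex varieties and of semialgebraic sets. We prove the whole theorem with linear algebra
in place of both theories. A single count of monomials gives the codimension of the
exceptional starting points, and it also gives a nonzero homogeneous polynomial that
vanishes on all exceptional directions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Plots of the loss of a rectifier network along random directions \cite{li2018} often have
wrinkled walls, and one may ask whether the wrinkles conceal large jumps of the slope. The
loss is an average over $n$ samples, and a sample contributes to a jump only where its
activation pattern changes. The basic quantity is therefore the number of samples that
switch at the same point. The main theorem of Gerek on the backbone
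\cite[Theorem 3.3]{gerek2026} bounds this number, along almost every line, by an algebraic
multiplicity $\mu^\star$ of the network and the data.

The difficulty lies in the set $Z_2$ on which two different irreducible factors of the
pre-activations vanish together. One has to show that $Z_2$ has codimension at least two,
and that almost every line through a point outside it misses it. For the first claim, the
original proof extends greatest common divisors to $\mathbb C$, applies the dimension theory
of complex varieties, and compares real with complex dimension. For the second, it uses the
theorem on the dimension of semialgebraic images, and the theorem that semialgebraic sets of
lower dimension are null. The present paper replaces these five steps by the formula for the
dimension of a sum of two linear subspaces.

\subsection{Main results}
\label{sec:results}

Theorem~\ref{thm:main} is the theorem of \cite{gerek2026}, with the same exceptional set and
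the same constants. The idea of the proof is contained in Lemma~\ref{lem:count}. With $N$
parameters, vanishing on $Z_2$ imposes only $O(m^{N-2})$ linear conditions on a polynomial
of degree at most $m$, whereas a homogeneous polynomial of degree $m$ has on the order of
$m^{N-1}$ coefficients. Hence some nonzero homogeneous $H$, centred at the starting point,
vanishes on $Z_2$, and a line with direction $\delta$ misses $Z_2$ as soon as
$H(\delta)\ne0$. A polynomial of degree at most $m$ that omits one variable has exactly as
many coefficients, so the same comparison bounds the dimension of $Z_2$.

The network enters only through Proposition~\ref{prop:switch}, which we also prove. No
result of \cite{gerek2026} or of algebraic geometry is assumed. Beyond linear algebra and
calculus, we use Fubini's theorem and the unique factorization of polynomials, which the
definition of $\mu^\star$ already involves.

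\subsection{Related work and notation}
\label{sec:related}

The argument draws on three strands of earlier work. The first describes rectifier networks
by polynomials. Sannai \cite{sannai2018} studied the polynomials computed under a frozen
activation pattern, together with their factors, and used the fact that their signs
determine the pattern; see also \cite[Lemma 7.1]{grigsby2020}. The statement of
Theorem~\ref{thm:main}, the set $Z_2$, the reduction to lines that miss it and the jump
formula are due to Gerek \cite{gerek2026}, whose proof is the only one we know. The second
strand concerns coprime polynomials restricted to generic lines. Bodin and D\`ebes
\cite[Lemma 4.1]{bodin2021} prove a close relative of our statement on directions, for
integer polynomials, by means of a specialization theorem based on B\'ezout identities over
fields of rational functions. The third strand is the polynomial method. The count
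\eqref{eq:count} is the $N$-variable form of a classical step in the proof of B\'ezout's
theorem \cite[Section 5.3]{fulton}, \cite{guth}. Such counts are a standard route to
dimension \cite[Chapter 9]{cox}, and obtaining a homogeneous polynomial by counting
coefficients, in order to restrict it to lines, is familiar from the work of Dvir
\cite{dvir2009}. Our contribution is the observation that this one count supplies all the
geometry that the theorem needs.

We write $N\ge1$ for the number of moving parameters and $\|\cdot\|$ for the Euclidean norm.
A maximum over the empty set is zero. The dimension of a semialgebraic set is the largest
$d$ such that its projection onto some $d$ of the coordinates has nonempty interior, and it
is $-1$ for the empty set. This is one of the standard equivalent definitions (see, for
example, \cite{koiran1999}). Section~\ref{sec:count} gives the count,
Section~\ref{sec:backbone} proves the theorem and Section~\ref{sec:discussion} discusses its
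scope. The proof does not use the two appendices. The first checks the dimension bound under
the algebraic definition of dimension, and the second covers the other theorem of
\cite{gerek2026}, an elementary identity for the final layer.

\section{The count}
\label{sec:count}

This section concerns polynomials alone. It produces two kinds of equations for the set on
which two irreducible polynomials vanish together.

\begin{lemma}[A cone and $N$ cylinders]\label{lem:count}
Let $\Phi$ be a finite set of irreducible real polynomials on $\R^N$, no two of them
proportional, and let $Z_2$ be the set of points at which at least two of them vanish.
\begin{enumerate}
\item[(i)] For every $\theta_0\in\R^N$, there is a nonzero homogeneous polynomial $H$ with
$H(\theta-\theta_0)=0$ for all $\theta\in Z_2$.
\item[(ii)] For every $j\le N$, there is a nonzero polynomial $G_j$ that vanishes on $Z_2$
and does not involve the $j$-th coordinate.
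\end{enumerate}
\end{lemma}

\begin{proof}
The space $V_m$ of polynomials of degree at most $m$ has dimension $v(m)=\binom{m+N}{N}$.
Let $\varphi\ne\psi$ in $\Phi$ have degrees $\alpha$ and $\beta$, and let
$m\ge\alpha+\beta$. A common multiple of $\varphi$ and $\psi$ is a multiple of
$\varphi\psi$, so $\varphi V_{m-\alpha}\cap\psi V_{m-\beta}=\varphi\psi V_{m-\alpha-\beta}$.
The codimension of $\varphi V_{m-\alpha}+\psi V_{m-\beta}$ in $V_m$ is therefore
\begin{equation}
v(m)-v(m-\alpha)-v(m-\beta)+v(m-\alpha-\beta)=O(m^{N-2}),
\label{eq:count}
\end{equation}
because the left side is a second difference of a polynomial of degree $N$ in $m$. A
polynomial that belongs to this sum for every pair $\varphi\ne\psi$ vanishes on $Z_2$. There
are finitely many pairs, so the subspace $I_m\subseteq V_m$ of polynomials that vanish on
$Z_2$ has codimension $O(m^{N-2})$.

For large $m$, every subspace of $V_m$ of dimension
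$\binom{m+N-1}{N-1}\ge m^{N-1}/(N-1)!$ thus contains a nonzero element of $I_m$. The
homogeneous polynomials of degree $m$ in $\theta-\theta_0$ form such a subspace, and so do
the elements of $V_m$ that do not involve the $j$-th coordinate.
\end{proof}

Part (i) places $Z_2$ on a cone with any prescribed apex, and part (ii) places it on a
cylinder parallel to any coordinate axis. For $N=2$, part (ii) says that $Z_2$ is finite,
and the lines that join $\theta_0$ to its points form such a cone.

\section{The backbone}
\label{sec:backbone}

We now apply the count to the pre-activations of a network. All that we need from the
architecture is that it computes polynomials once its rectifications are frozen.

\subsection{Switching samples}
\label{sec:switch}

Consider a finite network built from rectifications $z\mapsto\max(z,0)$ and from operations
that are polynomial in the features and in the moving parameters $\theta\in\R^N$. This
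includes all layers allowed in \cite{gerek2026}: fully connected and convolutional layers,
residual sums, average pooling, and batch normalization with fixed statistics. Let
$(x_i,y_i)$, $1\le i\le n$, be the labelled samples. A rectified unit $a$ is active if its
pre-activation is positive, and the pattern $\sigma$ of a sample has $\sigma_a=1$ for the
active units and $\sigma_a=0$ for the others.

For any vector $\sigma$ of zeros and ones, replace the rectification of each unit $a$ by
$z\mapsto\sigma_az$. On the input $x_i$, the logits become polynomials in $\theta$, and the
pre-activation of $a$ becomes a polynomial $P^\sigma_{i,a}(\theta)$. This is the true
pre-activation whenever $\sigma$ is correct on the units computed before $a$. By induction
over the units, sample $i$ therefore has the pattern $\sigma$ at $\theta$ if and only if
\begin{equation}
\{a:P^\sigma_{i,a}(\theta)>0\}=\{a:\sigma_a=1\}.
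\label{eq:signs}
\end{equation}

On a line $\theta(t)=\theta_0+t\delta$, let $F_i(t)$ be the logits of sample $i$, and let
$f(t)=\frac1n\sum_i\ell(F_i(t),y_i)$, where $\ell(\cdot,y)$ is smooth. The set $S(t^\ast)$
consists of the samples that have a unit which is active immediately on one side of $t^\ast$
and inactive immediately on the other.

\begin{proposition}[Switches and jumps]\label{prop:switch}
The following statements hold on every line and at every $t^\ast\in\R$.
\begin{enumerate}
\item[(i)] If $i\in S(t^\ast)$ and $\sigma$ is the pattern of sample $i$ at
$\theta(t^\ast)$, then for some unit $a$ the polynomial $P^\sigma_{i,a}$ is nonzero and
vanishes at $\theta(t^\ast)$.
\item[(ii)] The functions $F_i$ and $f$ have one-sided derivatives at $t^\ast$, and
\begin{equation}
f'(t^{\ast+})-f'(t^{\ast-})=\frac1n\sum_{i\in S(t^\ast)}
\nabla_F\ell\bigl(F_i(t^\ast),y_i\bigr)^{\T}\bigl[F_i'(t^{\ast+})-F_i'(t^{\ast-})\bigr].
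\label{eq:jump}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Otherwise every $P^\sigma_{i,a}$ keeps its sign near $\theta(t^\ast)$, and by
\eqref{eq:signs} the pattern stays equal to $\sigma$ there.
(ii) Each of the finitely many polynomials $t\mapsto P^\sigma_{i,a}(\theta(t))$ has a
constant sign, possibly zero, on a short open interval on either side of $t^\ast$. By
\eqref{eq:signs}, sample $i$ has one pattern on each side. The continuous function $F_i$ is
thus given by one polynomial on each side, and by the same one if $i\notin S(t^\ast)$. The
chain rule now yields \eqref{eq:jump}.
\end{proof}

\subsection{Almost every line}
\label{sec:generic}

Part (i) ties each switching sample to an irreducible polynomial that vanishes at the
switching point. The multiplicity of \cite[Definition 3.2]{gerek2026} counts the samples
that can be tied to the same polynomial.

\begin{definition}[Multiplicity]\label{def:mult}
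Let $\Phi$ consist of the irreducible factors of the nonzero polynomials $P^\sigma_{i,a}$,
with one representative for each class of proportional factors. Write $\mu(\varphi)$ for the
number of indices $i$ such that some nonzero $P^\sigma_{i,a}$ is a multiple of $\varphi$,
and put $\mu^\star=\max_{\varphi\in\Phi}\mu(\varphi)$. The coprimality condition is the
equality $\mu^\star=1$.
\end{definition}

\begin{theorem}[Kinks along almost every line, Gerek \cite{gerek2026}]\label{thm:main}
The set $Z_2$ on which at least two members of $\Phi$ vanish is closed and semialgebraic,
and $\dim Z_2\le N-2$. Let $\theta_0\notin Z_2$. For almost every $\delta\in\R^N$, the bound
$|S(t^\ast)|\le\mu^\star$ holds at all $t^\ast\in\R$. On such a line, softmax cross-entropy
satisfies
\begin{equation}
\bigl|f'(t^{\ast+})-f'(t^{\ast-})\bigr|\le\frac{\sqrt2\,\mu^\star}{n}
\max_{i\in S(t^\ast)}\bigl\|F_i'(t^{\ast+})-F_i'(t^{\ast-})\bigr\|,
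\label{eq:bound}
\end{equation}
and if $\mu^\star=1$, each kink of $f$ comes from exactly one sample.
\end{theorem}

\begin{proof}
The set $Z_2$ is a finite union of sets $\{\varphi=\psi=0\}$, so it is closed and
semialgebraic. Take $H$ and $G_1,\dots,G_N$ from Lemma~\ref{lem:count}. The zero set of a
nonzero polynomial is null, by Fubini's theorem and induction on the number of variables,
since its fibres in the last variable are finite wherever the leading coefficient does not
vanish. Applied to the $G_j$, this shows that $Z_2$ and its projections onto any $N-1$
coordinates have empty interior, so $\dim Z_2\le N-2$. Applied to $H$, it shows that
$H(\delta)\ne0$ for almost every $\delta$.

Fix such a $\delta$. The line misses $Z_2$, because $\theta_0\notin Z_2$ and
\begin{equation*}
H\bigl(\theta(t)-\theta_0\bigr)=t^{\deg H}H(\delta)\ne0\qquad\text{for }t\ne0 .
\end{equation*}
At most one $\varphi\in\Phi$ therefore vanishes at $\theta(t^\ast)$. By
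Proposition~\ref{prop:switch}(i), every $i\in S(t^\ast)$ has a nonzero $P^\sigma_{i,a}$ with
an irreducible factor that vanishes there, and this factor must be $\varphi$. Hence
$|S(t^\ast)|\le\mu^\star$.

The sum in \eqref{eq:jump} thus has at most $\mu^\star$ terms, which proves the last claim.
For cross-entropy, the gradient in \eqref{eq:jump} is $p-e_y$, where $p$ is the softmax
probability vector and $e_y$ is the unit vector of the label. Since
$\|p-e_y\|^2=\|p\|^2-2p_y+1\le2$, bounding each term by the Cauchy--Schwarz inequality
proves \eqref{eq:bound}.
\end{proof}

\begin{remark}[The size of $\mu^\star$]\label{rem:size}
Definition~\ref{def:mult} ranges over all patterns, and this can make $\mu^\star$ large.
Suppose that a fully connected network has two or more rectified layers, and that a bias in
the second layer moves. With the first layer switched off, the corresponding pre-activation
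equals this bias on every sample, so $\mu^\star=n$. Factors that do not depend on the
samples were already noted in \cite[Section 2.4]{sannai2018}. For such networks, the useful
conclusion is the one reached inside the proof: the samples in $S(t^\ast)$ share an
irreducible factor that vanishes at $\theta(t^\ast)$, under the patterns that they actually
have at that point.
\end{remark}

\section{Discussion and conclusion}
\label{sec:discussion}

The two geometric claims of Theorem~\ref{thm:main} have a common cause. Two distinct
irreducible polynomials have no common multiples other than the multiples of their product,
which leaves only $O(m^{N-2})$ independent polynomials of degree at most $m$ on their common
zeros. Any larger linear family contains an equation for $Z_2$. One family gives the
cylinders that bound its dimension, and another gives the cone that contains the exceptional
directions. The argument stays over the real numbers, and it never needs to know that the
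image of a semialgebraic set is semialgebraic.

The proof applies to any distribution of directions that gives probability zero to
$\{H=0\}$. It does not exclude that $H$ vanishes on a whole product of spheres, so it does
not settle the question on filter-normalized directions raised in \cite{gerek2026}.

\appendix

\section{The algebraic definition of dimension}
\label{app:dim}

In \cite[Section 2.8]{bochnak1998}, the reference used by \cite{gerek2026}, the dimension of
$Z_2$ is the largest length $d$ of a chain
$\mathfrak p_0\subsetneq\dots\subsetneq\mathfrak p_d$ of prime ideals of $\R[\theta]$ that
contain all polynomials vanishing on $Z_2$. The count bounds this number directly, so the
equivalence of the definitions need not be assumed. Choose
$g_k\in\mathfrak p_k\setminus\mathfrak p_{k-1}$, and suppose that
$Q(g_1,\dots,g_d)\in\mathfrak p_0$ for a nonzero polynomial $Q$. Since $\mathfrak p_0$ is
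prime and omits $g_1$, we may assume that the first variable does not divide $Q$. Setting
that variable to zero gives a nonzero $Q_1$ with $Q_1(g_2,\dots,g_d)\in\mathfrak p_1$.
Repeating the step puts a nonzero constant in $\mathfrak p_d$, which is impossible. The
$r^d$ monomials in $g_1,\dots,g_d$ with exponents less than $r$ are therefore linearly
independent in $V_{cr}/I_{cr}$, where $c=1+\sum_k\deg g_k$. Thus $r^d=O(r^{N-2})$ and
$d\le N-2$.

\section{The final layer}
\label{app:final}

For completeness, we recall the expansion of \cite[Theorem 2.2]{gerek2026}. Its original
proof is already a short calculation, which we only rearrange. Along a ray $W_0+tD$, $t\ge0$,
in the weights of an affine final layer with $K$ classes, the logits of sample $i$ have the
form $s_i+tq_i$. Put $\bar q_i=\max_kq_{ik}$ and $A_i=\{k:q_{ik}=\bar q_i\}$. The function
\begin{equation*}
h_i(t)=\log\sum_{k=1}^Ke^{s_{ik}-t(\bar q_i-q_{ik})}
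\end{equation*}
is a log-sum-exp of nonincreasing affine functions, so it is convex and nonincreasing, and
its limit is $h_i(\infty)=\log\sum_{k\in A_i}e^{s_{ik}}$. Subtracting $t\bar q_i$ from all
logits does not change the cross-entropy of sample $i$, which therefore equals
\begin{equation*}
t(\bar q_i-q_{iy_i})+\bigl(h_i(\infty)-s_{iy_i}\bigr)+\rho_i(t),\qquad
\rho_i(t)=h_i(t)-h_i(\infty).
\end{equation*}
The remainder $\rho_i$ is convex and nonincreasing, and $e^{-\rho_i(0)}$ is the softmax
probability of $A_i$ at $W_0$. If $|A_i|=K$, then $\rho_i=0$. Otherwise, with
$\omega_i=\bar q_i-\max_{k\notin A_i}q_{ik}>0$,
\begin{align*}
0\le\rho_i(t)\le e^{\rho_i(t)}-1
&=\frac{\sum_{k\notin A_i}e^{s_{ik}-t(\bar q_i-q_{ik})}}{\sum_{k\in A_i}e^{s_{ik}}}\\
&\le\bigl(K-|A_i|\bigr)
\exp\Bigl(\max_{k\notin A_i}s_{ik}-\max_{k\in A_i}s_{ik}-t\omega_i\Bigr).
\end{align*}
The averages over $i$ are the linear term, the offset and the remainder bound of that
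theorem.

\end{document}
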